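# A Parity Law for Optimal Multilevel Quantizers in Weak-Signal Detection under Generalized Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For weak-signal detection in generalized Gaussian noise over a binary symmetric channel, the optimal one-bit threshold leaves zero exactly when the shape parameter $\beta$ exceeds two. We ask what replaces this rule for $M$-level quantizers when $\beta>1$. The answer depends on the parity of $M$. For $\beta>2$, over any $M$-ary symmetric channel whose likeliest output is the sent symbol, the optimal quantizer is unique and symmetric for every odd $M$, and asymmetric for every even $M$. For $1<\beta<2$ and an ideal channel, it is unique and symmetric for every even $M$, and asymmetric for all large odd $M$. When $\beta\uparrow2$ and odd $M\to\infty$ with $M(2-\beta)$ convergent, this last transition occurs at $M(2-\beta)=1/\ln2$. For $\beta$ near one, channel errors can destroy the symmetry of the four-level optimum.

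**Keywords:** Threshold optimization, weak-signal detection, multilevel quantization, symmetry breaking, generalized Gaussian noise

## I. Introduction

When a weak signal is detected from quantized samples, the asymptotic performance depends on the quantizer through its Fisher information (FI). In [2], the design problem is related to least-squares quantization of the score. For one-bit sensors and a binary symmetric channel (BSC), the zero threshold is shown to be optimal in Gaussian noise in [3], and generalized Gaussian noise (GGN) is considered in [4]. In [5], the zero threshold is shown to be locally the worst choice for $\beta>2$. In [1], Wang, Zhu and Xu settle the one-bit threshold problem for GGN. Over a BSC, their optimum is zero for $\beta\le2$ and a pair of opposite numbers for $\beta>2$.

Less is known about more levels. In [6], a high-resolution approximation of the optimal thresholds is derived for GGN, and it is symmetric for every $\beta>1$ and every $M$. In [7], multilevel thresholds are found by numerical search. It is therefore natural to ask when the exact optimum is symmetric, and whether the dividing line is still $\beta=2$.

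### A. Related Work and Main Contributions

For a log-concave source, the least-squares quantizer is unique [8], [9], and hence symmetric if the source is. A noisy-channel version is given in [10]. These results apply to the score of GGN only when $\beta=2$. The closest work besides [1] is [11], where Kabal shows that the two-sided gamma density, which has a pole at zero, has asymmetric optimal quantizers for even numbers of levels. Our assertion for even $M$ and $\beta>2$ is an easy extension of that observation and of [5].

Our results are summarized below.

| | $M$ even | $M$ odd |
|---|---|---|
| $\beta>2$, symmetric channel of Section II | asymmetric | unique and symmetric |
| $1<\beta<2$, ideal channel | unique and symmetric | asymmetric for large $M$ |

The main contribution is the two symmetric entries, which give global optimality at every resolution without log-concavity. For the ideal channel we also find the exact order of the loss caused by imposing symmetry, and the sharp transition near Gaussian noise. To our knowledge these results are new, apart from the case $M=2$.

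Several tools are adapted from elsewhere. Proposition 1 is a form of the crossing lemma of [13]. The averaging step is in the spirit of displacement convexity [14], and its log-concave case is close to [8], [9]. Proposition 5 uses a sign-change comparison of the type in [15].

### B. Organization

Section II reduces the design problem to quantizing the score. Section III states and derives the theorems. Section IV gives an example, and Section V concludes. The propositions are proved in the Appendix.

## II. Problem Setup

### A. Detection Model

The sensors observe $h_j\theta+X_j$, where the $h_j$ are known, and the fusion center tests $\theta=0$. The noise samples are independent, with density
$$f(x)=\frac{\beta}{2\Gamma(1/\beta)}e^{-|x|^\beta},\qquad \beta>1 .$$
A scale parameter would only rescale the thresholds.

A quantizer is a partition of $\mathbb R$ into Borel sets $R_1,\dots,R_M$, with $M\ge2$. We ignore relabelings and null sets. With probability $\epsilon\in[0,1)$, the channel replaces the index by a uniformly drawn one. For $M=2$ this is a BSC with flipping probability $\epsilon/2$.

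As in [1], the generalized likelihood ratio test and the Rao test have asymptotic noncentrality parameter $\theta^2I\sum_jh_j^2$. Here
$$I=(1-\epsilon)\beta^2\sum_{i=1}^M\frac{\mathrm E[S\,1\{X\in R_i\}]^2}{\Pr(X\in R_i)+\lambda_0},\qquad S=\operatorname{sgn}(X)|X|^{\beta-1},\qquad\lambda_0=\frac{\epsilon}{M(1-\epsilon)}. \tag{1}$$
A quantizer is *optimal* if it maximizes $I$.

### B. Quantizing the Score

The density of $S$ is proportional to
$$w(s)=|s|^a\nu(s),\qquad \nu(s)=e^{-|s|^p},\qquad a=\frac{2-\beta}{\beta-1},\qquad p=\frac{\beta}{\beta-1}.$$
Thus $\beta>2$ means $-1<a<0$, and $\beta<2$ means $a>0$. Put $k=-w'/w$.

Apply $-m^2/P=\min_c(Pc^2-2mc)$ to each term of (1). Maximizing $I$ then becomes minimizing
$$D(\mathbf c)=\int\min_i(s-c_i)^2w(s)\,ds+\lambda\sum_ic_i^2,\qquad\lambda=\lambda_0\int w, \tag{2}$$
over codebooks $\mathbf c=(c_1,\dots,c_M)$. The *cost* of arbitrary cells $C_i$ with code points $c_i$ is $\sum_i[\int_{C_i}(s-c_i)^2w+\lambda c_i^2]$, which is at least $D(\mathbf c)$.

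Minimizers exist and have distinct points. For $\lambda=0$ this is classical [12, Sec. 4]. For $\lambda>0$, $D$ is coercive. It decreases if a repeated nonzero point is moved to zero, or if a repeated zero point is moved slightly away from zero.

We order the points increasingly. The optimal cells $C_i$ are the intervals bounded by the midpoints $t_i=(c_i+c_{i+1})/2$, and
$$\int_{C_i}(s-c_i)w(s)\,ds=\lambda c_i . \tag{3}$$
Optimal quantizers are therefore threshold quantizers. A threshold quantizer is *symmetric* if its thresholds are invariant under $x\mapsto-x$. For an optimal one, this is equivalent to $\mathbf c=\tilde{\mathbf c}$, where $\tilde c_i=-c_{M+1-i}$.

We use two standard facts for $\lambda=0$ and a fixed density $w$ with a finite third moment.

- **(F1)** The least $l$-point distortion is asymptotic to $\zeta l^{-2}$ for some $\zeta>0$ [12, Thm. 6.2].
- **(F2)** If $l$-point codebooks have distortion asymptotic to $\zeta l^{-2}$, their empirical distributions converge weakly to the density proportional to $w^{1/3}$ [12, Thm. 7.5].

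## III. Quantizer Design

**Theorem 1.** *Let $\beta>2$ and $0\le\epsilon<1$. For odd $M$, the optimal quantizer is unique and symmetric. For even $M$, every optimal quantizer is asymmetric.*

**Theorem 2.** *Let $1<\beta<2$ and $\epsilon=0$. For even $M$, the optimal quantizer is unique and symmetric.*

**Theorem 3.** *Let $\epsilon=0$ and fix $\beta>1$, $\beta\ne2$. Let $M$ be even if $\beta>2$ and odd if $\beta<2$. For all large such $M$, the optimal FI exceeds the best FI of a symmetric quantizer by an amount between two positive multiples of $M^{-3}$.*

**Theorem 4.** *Let $\epsilon=0$. Let $M\to\infty$ through odd values, with $\beta=\beta_M\in(1,2)$ and $M(2-\beta_M)\to\kappa\in[0,\infty)$. If $\kappa<1/\ln2$, the optimal quantizer is eventually unique and symmetric. If $\kappa>1/\ln2$, every optimal quantizer is eventually asymmetric.*

### A. Balancing and Averaging

**Proposition 1.** *Two different optimal codebooks strictly alternate.*

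*Proof.* See Appendix A. ∎

Two symmetric codebooks cannot strictly alternate, so at most one optimal codebook is symmetric. An asymmetric one satisfies $\tilde c_i<c_i<\tilde c_{i+1}$, after reflection if necessary. This determines its middle cells:

- For odd $M$, the middle cell is $[-t_-,t_+]$ with $0<t_-<t_+$, and its code point is positive.
- For even $M\ge4$, the two middle cells are $[-t_-,\tau]$ and $[\tau,t_+]$ with $0<\tau<t_-<t_+$.

The outer cells are handled by convexity in a suitable coordinate. Define
$$\xi(s)=\int_0^s\rho,\qquad \rho=\begin{cases}\nu,&a<0,\\ w,&a>0,\end{cases}\qquad e(y,t)=\Big|\int_y^t(s-y)^2w(s)\,ds\Big| .$$
The function $e$ is the distortion between a code point $y$ and an adjacent threshold $t$.

**Proposition 2.** *The function $e$ is convex in $(\xi(y),\xi(t))$ on $\{0\le y\le t\le\infty,\ y<\infty\}$ and on $\{0\le t\le y<\infty\}$. If $a>0$, it is strictly convex on segments in $\{0<t<y\}$ along which $y$ varies. If $a<0$, then $y^2$ is convex in $\xi(y)$.*

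*Proof.* See Appendix B. ∎

Suppose that a quantizer has equally many cells to the left of a threshold $-t_-\le0$ and to the right of a threshold $t_+\ge0$, and that each code point lies in its cell. Reflect the left part, and average corresponding thresholds and code points in the coordinate $\xi$. This gives a quantizer of $[\bar t,\infty)$, where
$$2\xi(\bar t)=\xi(t_-)+\xi(t_+). \tag{4}$$
Use it on the right and its mirror image on the left. We call this *averaging*. By Proposition 2, averaging does not increase the total cost of the outer cells, provided that $\lambda=0$ when $a>0$.

### B. The Case $\beta>2$

**Proposition 3.** *Let $-1<a<0$, $0\le t_-<t_+<\infty$ and $c\ge0$. With $\bar t$ as in (4),*
$$\int_{-t_-}^{t_+}(s-c)^2w>\int_{-\bar t}^{\bar t}s^2w .$$
*The same holds with $\nu\equiv1$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Let $M$ be odd, and suppose that an optimal quantizer is asymmetric. Average its outer cells, and give the new middle cell $[-\bar t,\bar t]$ the code point zero. Proposition 3 shows that the cost strictly decreases, a contradiction. Uniqueness follows from Proposition 1.

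Let $M$ be even, and suppose that an optimal codebook is symmetric, with middle points $\pm c$. Shift both points by $\delta>0$, keeping all cells fixed. The linear terms cancel, so the cost changes by $O(\delta^2)$. Now move the middle threshold from $0$ to $\delta$. This saves $4c\int_0^\delta(\delta-s)w$, which is of order $\delta^{2+a}$. Since $a<0$, the net change is negative for small $\delta$. ∎

This proof works for (2) with any $-1<a<0$ and $p\ge1$. In particular, the density $|s|^{-1/2}e^{-|s|}$ of [11] has a unique, symmetric optimal quantizer for every odd $M$.

### C. The Case $1<\beta<2$

Write $V[u,v]=\min_c\int_u^v(s-c)^2w$. The two middle cells are treated first for a pure power and then for the true weight.

**Proposition 4.** *Let $a>0$ and $\nu\equiv1$. Let $0\le b<c$ and $-t_-\le-b\le\tau\le c\le t_+$. With $\bar t$ as in (4),*
$$\int_{-t_-}^{\tau}(s+b)^2w+\int_\tau^{t_+}(s-c)^2w\ \ge\ 2V[0,\bar t].$$
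*If $b=0$, the difference is at least $\eta\,\bar t^{\,a+3}$, where $\eta>0$ depends only on $a$.*

*Proof.* See Appendix D. ∎

**Proposition 5.** *Let $1<\beta<2$ and $0<\tau<t_-<t_+<\infty$. With $\bar t$ as in (4),*
$$V[-t_-,\tau]+V[\tau,t_+]\ge2V[0,\bar t].$$

*Proof.* See Appendix E. ∎

*Proof of Theorem 2.* For $M=2$, the unique optimal threshold is zero by [1, Sec. III-B]. Let $M\ge4$, and suppose that an optimal quantizer is asymmetric. Average its outer cells, and use $[-\bar t,0]$ and $[0,\bar t]$ as the middle cells. By Proposition 5, the middle cost does not increase. Strict alternation gives $c_M\ne-c_1$, so the outer cost strictly decreases by Proposition 2. This is a contradiction. Uniqueness follows from Proposition 1. ∎

For one bit, the conclusion of Theorem 2 holds over every informative BSC [1]. For two bits, the assumption on the channel cannot be dropped.

**Proposition 6.** *For every $\beta>1$ sufficiently close to one, there is an $\epsilon\in(0,1)$ for which some optimal four-level quantizer is asymmetric.*

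*Proof.* See Appendix F. ∎

### D. The Cost of Symmetry

*Proof of Theorem 3.* Let $A_l$ be the least distortion of $w$ on $[0,\infty)$ with $l$ points. Let $B_l$ be the least distortion with one point fixed at zero and $l$ further points. The best symmetric quantizers with $2l$ and $2l+1$ levels have distortions $2A_l$ and $2B_l$, and $A_{l+1}\le B_l\le A_l$.

Both sequences are convex (compare [16]). To see this, merge optimal codebooks for $l-1$ and $l+1$, and split the sorted list alternately as in Appendix A. By (F1), both sequences are asymptotic to $\zeta l^{-2}$. Since their differences are monotone,
$$A_l-A_{l+1}\sim B_{l-1}-B_l\sim2\zeta l^{-3}. \tag{5}$$
The optimal points become dense as $l\to\infty$. Hence $\nu=1+o(1)$ on the first two cells, and the estimates for $\nu\equiv1$ apply there up to a relative error $o(1)$. Below, $\eta_1,\eta_2$ denote positive constants.

Let $a>0$. Use the quantizer for $B_{l-1}$ on the left and that for $B_l$ on the right, with the point zero shared. The middle cells are $[-t_-,\tau]$, with code point zero, and $[\tau,t_+]$. Averaging and Proposition 4 give
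$$B_{l-1}+B_l\ge2A_l+\eta_1t_+^{a+3}.$$
Reassigning $[\tau,t_+]$ to the point zero shows that $B_{l-1}-B_l\le t_+^{a+3}$. Therefore, by (5),
$$2B_l-(A_l+A_{l+1})=(B_{l-1}+B_l-2A_l)+o(l^{-3})\ge\eta_2l^{-3}.$$
The distortion $A_l+A_{l+1}$ is achievable with $2l+1$ levels, which proves the lower bound.

Let $a<0$. Use the quantizers for $A_l$ on the left and $A_{l+1}$ on the right. The middle cell is $[0,t_+]$. Averaging, Proposition 3 with $\nu\equiv1$, and scaling give
$$A_l+A_{l+1}\ge2B_l+\eta_1t_+^{a+3}.$$
Reassigning this cell to the next code point, which is at most $2t_+$, gives $A_l-A_{l+1}=O(t_+^{a+3})$. As before, $2A_l-(B_{l-1}+B_l)\ge\eta_2l^{-3}$, and $B_{l-1}+B_l$ is achievable with $2l$ levels.

For the upper bound, the optimal and the best symmetric $M$-level distortions both lie between the best symmetric distortions for $M+1$ and $M-1$ levels, by Theorems 1 and 2. These differ by $O(M^{-3})$, by (5). ∎

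By (5), imposing symmetry at the wrong parity thus wastes a fixed fraction of the value of one level.

### E. Nearly Gaussian Noise

In the setting of Theorem 4 we have $Ma\to\kappa$. Write $M=2l+1$ and index the code points by $-l,\dots,l$. Put $Z=\int e^{-s^2/3}ds$ and $\omega=Z/M$.

**Proposition 7.** *In this setting, optimal codebooks satisfy $c_{i+1}-c_i=(1+o(1))\,\omega\, e^{c_i^2/3}$, uniformly for $c_i$ in compact sets.*

*Proof.* See Appendix G. ∎

*Proof of Theorem 4.* Consider a path of codebooks $\mathbf z$ along which $z_0$ and all $\xi(z_i)$, $i\ne0$, are affine, and zero stays inside the middle cell. Put $\delta_i=\dot z_i$. Differentiating (2) twice and integrating by parts gives
$$\ddot D=\sum_i\frac{z_{i+1}-z_i}{2}w(t_i)(\delta_{i+1}-\delta_i)^2+2\sum_i\delta_i^2\int_{C_i}(s-z_i)\big(k(s)-k_i\big)w, \tag{6}$$
where $k_i=k(z_i)$ for $i\ne0$, and $k_0=0$.

*Limits of the terms.* Suppose that $\mathbf z$ has the spacing in Proposition 7 and that $z_0/\omega\to\phi$, so that $|\phi|\le1/2$. Split
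$$k(s)=p\operatorname{sgn}(s)|s|^{1+a}-a/s$$
into its regular and singular parts, and split $k_i$ likewise. For $i\ne0$, both parts contribute nonnegatively to the $i$th integral in (6).

Uniformly on compact sets, including $i=0$, the regular part contributes $(1+o(1))|C_i|^3e^{-z_i^2}/6$. The singular part contributes
$$a\int_{C_i}\frac{(s-z_i)^2}{sz_i}w\quad(i\ne0),\qquad a\int_{C_0}\Big(\frac{z_0}{s}-1\Big)w\quad(i=0).$$
For fixed $i$ and $|\phi|<1/2$, this contribution divided by $a\omega$ tends to $\sigma(i+\phi)$, where
$$\sigma(x)=x\ln\Big|\frac{x+1/2}{x-1/2}\Big|-1 .$$
For $i=0$ we have used that $w(s)/s$ is odd. If $|\phi|=1/2$, the ratio for $i=0$ tends to $+\infty$.

For $|\phi|<1/2$, summation by parts gives
$$\sum_{|i|\le L}\sigma(i+\phi)=\sum_{\pm}(L\pm\phi)\ln\big(L+\tfrac12\pm\phi\big)-2L-1-\ln\prod_{j=0}^{L-1}\big((j+\tfrac12)^2-\phi^2\big).$$
By Stirling's formula and the reflection formula, the product is asymptotic to $2(L/e)^{2L}\cos\pi\phi$. Hence
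$$\sum_{i\in\mathbb Z}\sigma(i+\phi)=-\ln(2\cos\pi\phi)\ge-\ln2. \tag{7}$$

For $|\phi|<1/2$, the remaining terms of (6), divided by $\omega^2$, are asymptotically Riemann sums for
$$Q[\delta]=\int e^{-s^2/3}\Big(\tfrac12\delta'(s)^2+\tfrac13\delta(s)^2\Big)ds .$$
Under the constraint $\delta(0)=1$, the Euler–Lagrange equation has the finite-energy solution $\frac2Ze^{s^2/3}\int_{|s|}^\infty e^{-u^2/3}du$. So the minimum of $Q$ is $2/Z$, and smooth compactly supported functions approach it. Note also that $a/\omega\to\kappa/Z$.

*The case $\kappa\ln2>1$.* Suppose that a symmetric codebook is optimal along a subsequence, so that $\phi=0$. Choose a smooth compactly supported $\delta$ with $\delta(0)=1$ and $Q[\delta]<2\kappa\ln2/Z$, and set $\delta_i=\delta(c_i)$. The singular contributions are $O(a\omega/i^2)$ for $i\neq0$. Dominated convergence and (7) give
$$\ddot D/\omega^2\to Q[\delta]-2\kappa\ln2/Z<0,$$
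which contradicts optimality.

*The case $\kappa\ln2<1$.* Suppose that an asymmetric $\mathbf c$ is optimal along a subsequence. Join $\tilde{\mathbf c}$ to $\mathbf c$ by a path as above. By alternation, zero stays inside the middle cell. On intervals of length $O(\omega)$ in a compact set, $\xi$ is affine up to $o(\omega)$, with slope bounded away from zero. The whole path therefore has the spacing in Proposition 7.

Both ends of the path are stationary, so $\ddot D=0$ at some point of it. There $\delta_0=2c_0\neq0$, and we normalize $\delta_0=1$. Pass to a subsequence on which $z_0/\omega\to\phi$. If $|\phi|=1/2$, then (6) is eventually positive, so $|\phi|<1/2$.

The only term of (6) that can be negative is the singular one with $i=0$, and it is at least $-O(\omega^2)$. Thus the piecewise linear interpolants of $(z_i,\delta_i)$ are bounded in $H^1$ on compact sets. A subsequence converges on each compact set, weakly in $H^1$ and uniformly, to some $\delta$ with $\delta(0)=1$. Lower semicontinuity and (7) give
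$$0\ \ge\ Q[\delta]-\frac{2\kappa}{Z}\ln(2\cos\pi\phi)\ \ge\ \frac2Z(1-\kappa\ln2)>0,$$
a contradiction. Uniqueness follows from Proposition 1. ∎

## IV. Numerical Example

This example is an illustration and is not used in the proofs. Let $M=3$ and $\epsilon=0$, and let $(-2t,0,2t)$ solve (3). Let $P_0$ and $P_1$ be the $w$-masses of the middle cell and of one outer cell. The second variation in the direction $(\delta_1,\delta_0,\delta_1)$ is
$$2P_0\delta_0^2+4P_1\delta_1^2-2tw(t)(\delta_0+\delta_1)^2 .$$
It takes negative values exactly when $\Lambda=tw(t)\big(1/P_0+1/(2P_1)\big)>1$. Rounded values are as follows.

| $\beta$ | $2$ | $5/3$ | $3/2$ |
|---|---|---|---|
| $Ma$ | $0$ | $1.5$ | $3$ |
| $t$ | $0.433$ | $0.424$ | $0.424$ |
| $\Lambda$ | $0.82$ | $0.99$ | $1.18$ |

The symmetric three-level quantizer is already unstable at $\beta=3/2$. The values suggest a crossing slightly above $Ma=1.5$, close to the limiting value $1/\ln2\approx1.44$.

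## V. Conclusion

The one-bit rule of [1] is the first case of a parity law. For $\beta>2$, the optimal quantizer over the symmetric channel is symmetric exactly when $M$ is odd, so a symmetric design is never optimal for a whole number of bits. For $1<\beta<2$ and an ideal channel, it is symmetric for even $M$ and asymmetric for large odd $M$. Over an ideal channel, Gaussian noise is thus the only GGN with $\beta>1$ whose optimal quantizers are symmetric at every resolution.

We have not determined the number of optimizers in the asymmetric cases with $M>2$. For fixed $\beta<2$, the exact set of odd $M$ with a symmetric optimum, and the full effect of channel errors, also remain open.

## Appendix: Proof of Propositions

### A. Proposition 1

Sort the points of two optimal codebooks $\mathbf c,\mathbf c'$ as $z_1\le\dots\le z_{2M}$. Put $u_i=z_{2i-1}$ and $v_i=z_{2i}$. For each $s$, the two smallest of the numbers $(s-z_j)^2$ are attained at consecutive indices. Hence
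$$\min_i(s-u_i)^2+\min_i(s-v_i)^2\le\min_i(s-c_i)^2+\min_i(s-c_i')^2. \tag{8}$$
The total penalty is unchanged, so $\mathbf u$ and $\mathbf v$ are optimal and satisfy (3).

The left side of (3) is strictly increasing in each neighbor of $c_i$, where a missing neighbor is $\pm\infty$. Suppose that $u_i=v_i$. Since $u_{i\pm1}\le v_{i\pm1}$, these neighbors coincide too. Then $\mathbf u=\mathbf v$, and so $\mathbf c=\mathbf c'$. Similarly, an equality $v_i=u_{i+1}$ propagates down to $-\infty=u_1$, which is impossible.

So if $\mathbf c\ne\mathbf c'$, all the $z_j$ are distinct. If two consecutive ones came from the same codebook, (8) would be strict near their midpoint, contradicting optimality. ∎

### B. Proposition 2

By taking limits, it suffices to treat finite positive $y\neq t$. Let $J$ be the interval between them, $d=|t-y|$, and $k_\rho=-\rho'/\rho$. Along a segment in the $\xi$-coordinates, $\ddot y=k_\rho(y)\dot y^2$ and $\ddot t=k_\rho(t)\dot t^2$. Integration by parts gives $\int_Jw=d\,w(t)+\int_J(s-y)kw$, and hence
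$$\ddot e=2d\,w(t)(\dot y-\dot t)^2+2\dot y^2\int_J(s-y)\big(k(s)-k_\rho(y)\big)w+\operatorname{sgn}(t-y)\,d^2w(t)\big(k_\rho(t)-k(t)\big)\dot t^2. \tag{9}$$

If $a>0$, then $k_\rho=k$ is strictly increasing on $(0,\infty)$. So (9) is nonnegative, and it is positive when $\dot y\ne0$.

If $a<0$, then $k(s)=k_\rho(s)+|a|/s$ with $k_\rho$ nondecreasing. Drop the nonnegative term containing $k_\rho(s)-k_\rho(y)$. Since $\nu$ decreases, $(s-y)\nu(s)\ge(s-y)\nu(t)$ on $J$. Thus (9) is at least $\nu(t)$ times the same quadratic form for $\nu\equiv1$. For $\nu\equiv1$ we have $\xi(s)=s$ and
$$e=\int_0^1u^2\,d^3\big(y+u(t-y)\big)^a\,du .$$
This is convex, because $(d,s)\mapsto d^3s^a$ is convex on the positive quadrant for $-2\le a\le0$. Finally, $\xi^{-1}$ is convex and nonnegative on the positive side, so its square is convex. ∎

### C. Proposition 3

Put $g(u)=\xi^{-1}(u\,\xi(\bar t))/\bar t$. This function is convex and increasing for $u\ge0$, with $g(0)=0$ and $g(1)=1$. Write $\xi(t_\pm)=(1\pm\phi)\xi(\bar t)$ with $0<\phi\le1$, and measure $c$ in units of $\bar t$. The difference of the two sides is a positive multiple of
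$$\Delta(g,c)=\int_0^{1-\phi}2c^2g^a\,du+\int_{1-\phi}^1(c^2-2cg-g^2)g^a\,du+\int_1^{1+\phi}(g-c)^2g^a\,du .$$

We first show that $\Delta(g,c)\ge\Delta(\mathrm{id},c')$ for some $c'$. The first two integrands decrease in $g$, and $g(u)\le u$ on their range. On the range of the third, $g(u)\ge u\ge1$.

If $c\le1$, the third integrand $(1-c/g)^2g^{2+a}$ increases in $g$, and we take $c'=c$.

If $c>1$, take $c'=g^{-1}(c)\in(1,c]$. Lowering $c$ to $c'$ lowers the first two integrands. Convexity gives $|g(u)-g(c')|\ge|u-c'|\,g(u)/u$, so the third integrand is at least $(u-c')^2u^a(g/u)^{2+a}\ge(u-c')^2u^a$.

Now put $q=a+2\in(1,2)$. Then $\Delta(\mathrm{id},c)=F_0c^2-2F_1c+F_2$, where
$$F_0=\frac{(1+\phi)^{q-1}+(1-\phi)^{q-1}}{q-1},\qquad F_1=\frac{(1+\phi)^q-(1-\phi)^q}{q},\qquad F_2=q\int_0^\phi F_1 .$$
The function $F_1$ is concave in $\phi$ and vanishes at zero, so $F_2\ge q\phi F_1/2$. Also $qF_1\le2\phi(q-1)F_0$, since this rearranges to $(1+\phi)^{q-1}(1-\phi)\le(1-\phi)^{q-1}(1+\phi)$. Therefore
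$$F_0F_2\ge\frac{q^2}{4(q-1)}F_1^2>F_1^2,$$
and the quadratic in $c$ is positive. ∎

### D. Proposition 4

Put $q=a+2$ and $d=1/q$. Scale so that $\bar t=1$, and normalize $w=q(q-1)|s|^a$. Define
$$\chi(t)=\int_1^t(s-1)s^{q-1}ds\ \ge0 .$$
Direct integration gives, for $c\ge0$,
$$\int_0^{c+d}\big(d^2-(s-c)^2\big)w=\frac{2}{q(q+1)}-2\chi(c+d).$$
The centroid of $[0,1]$ is $1-d$, and $[-t_-,t_+]$ has the same mass as $[-1,1]$. So the difference in the proposition equals
$$\frac4{q(q+1)}-\int_{-t_-}^\tau\big(d^2-(s+b)^2\big)w-\int_\tau^{t_+}\big(d^2-(s-c)^2\big)w .$$
For fixed $b$ and $c$, this expression is smallest at $t_-=b+d$, $t_+=c+d$ and $\tau=(c-b)/2$. From now on $\tau$ has this value. The expression then equals $2F(b,c)$, where
$$F(b,c)=\chi(b+d)+\chi(c+d)-(b+c)\tau^q .$$

We claim that $F>0$ for $0\le b<c$. Since $(b+c)\tau^q\le2^{-q}c^{q+1}$ and $2^q>q+1$, we have $F\to\infty$ as $c\to\infty$. Also $F(0,0)>0$, so the claim gives $\min_cF(0,c)>0$ and proves both assertions.

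On the diagonal, $F\ge0$. If the claim fails, $F$ therefore has a global minimizer on $\{0\le b\le c\}$ with $b<c$ and $F\le0$. We exclude this in two cases.

*Case $b>0$.* Stationarity in $b$ says that $-b$ is the centroid of $[-(b+d),\tau]$. Hence $\tau<b+d$. With $T=d+(b+c)/2$, this reads $\tau<T/2$.

Put $x=T-1$, and insert Bernoulli's inequality $s^{a+1}\ge\tau^a[(1+a)s-a\tau]$ into $\chi(T\pm\tau)$. This gives
$$\tau^{-a}F\ \ge\ x^2\Big[(1+a)\frac{1+2T}{3}-a\tau\Big]+a\tau^2\Big[1+2x-\tau-\frac1q\Big].$$
The first bracket is positive, and the second is at least $\frac{a}{2q}+\frac32x$. So $F>0$ if $x\ge0$. If $x<0$, then $T<1$, and the first bracket is at least $qT/2\ge2q\tau^2$. Thus
$$\tau^{-q}F\ge2qx^2+\tfrac32ax+\frac{a^2}{2q}>0,$$
because the discriminant is $-\frac74a^2$.

*Case $b=0$.* Put $t=c+d$. Stationarity in $c$ gives $(t-1)t^{q-1}=(q+1)2^{-q}(t-d)^q$. Substituting this into $F$ yields
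$$q(q+1)F=2-d^{\,q-1}-t^{q-1}. \tag{10}$$
The number $y=1-1/t\in(0,1)$ solves $y=R(y)$, where
$$R(y)=(q+1)2^{-q}(1-d+dy)^q .$$
The function $R$ is increasing and convex, and $R(1)<1$.

At $y_1=1/(q+1)$, the inequality $R(y_1)\le y_1$ is equivalent to $(1+a/2)^2\le(2+2d)^a$. This holds because, with $v=\sqrt{2d}\le1$,
$$2\ln(1+a/2)\le av\le a\ln(2+v^2).$$
Here we used $\ln(1+u)\le u/\sqrt{1+u}$ and $e^v\le1+v+v^2$. By convexity, $R$ has no fixed point in $(y_1,1]$. Hence $y\le y_1$, that is, $t\le1+d$.

If $a\le1$, then $t^{q-1}\le(1+d)(1+ad)=2-2d^2$. Moreover $d^{\,q-1}<2d^2$, because
$$(1-a)\ln(2+a)\le(1-a)(\ln2+a/2)<\ln2 .$$

If $a\ge1$, then
$$(q-1)\ln t\le\frac{(q-1)y}{1-y}\le qy\le qR(y_1)=\frac{q(q+1)}{2^q}\Big(1+\frac1q\Big)^{-q}\le\frac{81}{128}<\ln\frac{17}{9},$$
since both factors decrease for $q\ge3$. Moreover $d^{\,q-1}\le1/9$.

In both ranges (10) is positive. ∎

### E. Proposition 5

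Put $g(u)=\xi^{-1}(u\,\xi(\bar t))/\bar t$ and $\mu=\int_0^1g$. The function $g$ is odd and increasing, with $g(1)=1$. In the variable $u$, the two cells are $[-u_1,v]$ and $[v,u_2]$, where $0<v<u_1<1$ and $u_1+u_2=2$. We must show that
$$\Delta(g)=\min_{b,c}\Big[\int_{-u_1}^v(g+b)^2+\int_v^{u_2}(g-c)^2\Big]-2\int_0^1(g-\mu)^2\ \ge0 .$$

*A comparison function.* Choose an odd function $g_0$ with $g_0(1)=1$ and $\int_0^1g_0=\mu$, given for $u\ge0$ by
$$g_0(u)=\begin{cases}u^r\ \text{ with }0<r\le1,&\mu\ge1/2,\\ \ln(1-\gamma u)/\ln(1-\gamma)\ \text{ with }0<\gamma<1,&\mu<1/2.\end{cases}$$
Since the means agree, $g(u_0)=g_0(u_0)$ for some $u_0\in(0,1)$. We claim that
$$g\ge g_0\text{ on }[0,u_0],\qquad g\le g_0\text{ on }[u_0,1],\qquad g-g_0\text{ is nondecreasing on }[1,u_2]. \tag{11}$$

In the first case, $e^yw(e^y)$ is log-concave in $y$, and hence so is its integral $\xi(e^y)$. Thus $\ln(g/g_0)$ is convex in $\ln u$. It vanishes at $u_0$ and at $1$, which gives (11).

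In the second case, $1/g'$ is concave because $k$ increases, and $1/g_0'$ is affine. By Rolle's theorem they agree at a point of $(0,u_0)$ and at a point of $(u_0,1)$. So $g-g_0$ increases, then decreases, then increases. Beyond the second point, the affine function is at least $1/g'>0$, so $\gamma u_2<1$. This gives (11).

*Proof that $\Delta(g)\ge\Delta(g_0)$.* First replace $g$ by $g_0$ on $[1,u_2]$. On $[v,u_2]$, both the new function and the removed part are nondecreasing. Their covariance is nonnegative, so $\Delta$ does not increase.

Fix the minimizers $b,c$ for the new function. They satisfy $0\le b\le g(u_1)$ and $c\ge0$. Now replace $g$ by $g_0$ on $[-1,1]$. This lowers the expression by $\int_0^1(g-g_0)(4\mu-m)\,du$, where
$$m=0\text{ on }(0,v),\qquad m=2b+2c\text{ on }(v,u_1),\qquad m=2c+g+g_0\text{ on }(u_1,1).$$

If $u_0\le u_1$, then $g_0\ge g\ge b$ on $[u_1,1]$, so $m$ is nondecreasing. If $u_0>u_1$, then $m$ increases on $(u_1,1)$ and $m(u_0)=2c+2g(u_0)\ge2c+2b$. In either case there is a constant $m_0$ with $m\le m_0$ on $(0,u_0)$ and $m\ge m_0$ on $(u_0,1)$. By the equality of the means and (11),
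$$\int_0^1(g-g_0)(4\mu-m)=\int_0^1(g-g_0)(m_0-m)\ge0 .$$

*Proof that $\Delta(g_0)\ge0$.* If $g_0=u^r$ with $r<1$, this is Proposition 4 for the weight $|s|^{1/r-1}$. The centroids satisfy $0\le b<c$ because $0<v<u_1<u_2$.

Otherwise $g_0$ corresponds to a constant or a Laplace weight, which is log-concave on the whole line. For such a weight and $\rho=w$, (9) is nonnegative on the whole line; the kink of the Laplace weight is handled by smooth log-concave approximation. Average the two cells and their code points with their mirror image in the variable $u$. This produces the cells $[-1,0]$ and $[0,1]$ at no greater cost. ∎

### F. Proposition 6

Put $r=\beta-1$, and normalize $w$ to be the density of $S$. Suppose that, for every $\lambda>0$, all optimal four-point codebooks are symmetric. By Proposition 1 the optimum $(-c,-b,b,c)$ is then unique, and by coercivity it is continuous in $\lambda>0$. For large $\lambda$ we have $b<1/2$.

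Let $t=(b+c)/2$. For small $r$, the condition $b\le1/2$ forces $t\le7/8$. Otherwise (3) and the decreasing mean residual life of a log-concave density would give
$$3/8\le c-t\le\mathrm E[S-t\mid S>t]\le\mathrm E[S-7/8\mid S>7/8]\longrightarrow1/8 .$$
So if $b\le1/2$, the inner cells have probability at most
$$\pi_r=\Pr(|S|\le7/8)=O\big((7/8)^{1/r}\big),$$
and the optimal value of $D$ is at least $\operatorname{Var}|S|-O(\pi_r)$.

As $r\to0$, the variable $(|S|-1)/r$ converges in law, with its second moment, to $\ln|X_1|$, where $X_1$ is Laplace. Choose two points $x_1,x_2$ that quantize $\ln|X_1|$ with distortion below its variance. For $\lambda\le r^3$, the codebook $\pm(1+rx_1),\pm(1+rx_2)$ has $D\le\operatorname{Var}|S|-\eta r^2$, for some fixed $\eta>0$. Hence $b>1/2$ for these $\lambda$.

By continuity, $b=1/2$ for some $\lambda>r^3$. Then (3) gives $\lambda/2\le\pi_r$, which is false for small $r$. ∎

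### G. Proposition 7

Since $a=O(1/M)$, we have $w(s)e^{s^2}\to1$ uniformly on $M^{-3}\le|s|\le\ln M$. For a codebook with a point in $[-1,1]$, the rest of the line contributes $o(M^{-2})$ to the distortion, under both $w$ and $e^{-s^2}$. Optimal codebooks for either weight eventually have such a point. So optimal codebooks for $w$ are asymptotically optimal for $e^{-s^2}$.

By (F2), their empirical distributions converge to the density $e^{-s^2/3}/Z$. In particular, the cells meeting a fixed compact set shrink uniformly.

On such a cell $C_i$, the function $\nu$ varies by a factor $1+O(|C_i|)$. With $s_*=\max_{C_i}|s|$, the mean of $1-(|s|/s_*)^a$ over $C_i$ is at most $a$ times the mean of $\ln(s_*/|s|)$, and so it is $O(a)$. The centroid therefore differs from the midpoint of the cell by $O\big(|C_i|(a+|C_i|)\big)$. Consequently
$$\frac{c_{i+1}-c_i}{c_i-c_{i-1}}=1+O(a+|C_i|).$$

An interval of length $\eta$ in the compact set contains $O(M\eta)+o(M)$ code points. Across it, $\ln(c_{i+1}-c_i)$ therefore varies by $O(\eta)+o(1)$. The weak limit determines the average gap on each such interval. Letting $M\to\infty$ and then $\eta\to0$ proves the proposition. ∎
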